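# Learning relational networks of conditional preferences without determinants

Claude

*Autonomous unpublished manuscript*

**Abstract** Koriche (2012) showed that tree-structured relational conditional preference networks (RCP-nets) with bipartite orderings are efficiently online learnable from optimization and ranking tasks. His argument combines a generator of random subsets, the Matrix-Tree Theorem, a determinant formula for contracted digraphs, and Cayley's formula. We give a short, self-contained proof that needs none of them. It rests on two observations: one preferred value per table row suffices, and a random tree can be generated by bypassing edges one at a time. The original bounds follow under a weaker premise on the range of the loss, with an improved dependence on the domain size. We also show that some such premise is necessary for these bounds.

**Keywords** Conditional preferences · Online learning · Regret bounds · Random spanning trees

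## 1 Introduction

A recommender system has to represent its users' preferences, reason with them, and revise them as feedback arrives. *Conditional preference networks* (Boutilier et al. 2004) address the first two needs through rules that hold when all else is equal. The *RCP-nets* of Koriche (2012) carry such rules over to interconnected objects. A travel agency, for instance, might record that a quiet hotel is better than a central one when most members of the party are retired.

The main learning result for this model (Koriche 2012, Theorems 4 and 5) concerns tree-structured, bipartite-ordered RCP-nets. Suppose that there are $a$ controllable attributes, $t$ candidate parent terms, at most $p$ parents per attribute, and at most $d$ values per domain, with $p$ constant. The result is a polynomial-time learner whose regret after $T$ rounds is at most

$$
B=a^{3/2}\sqrt{\bigl(\ln(a+1)+p\ln t+d^{p+1}\ln 2\bigr)T}\tag{1}
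$$

for optimization tasks, and at most $\binom m2B$ for ranking $m$ outcomes. These bounds are derived from the premise that the loss of a network in one round is at most $a$, or $a\binom m2$, respectively.

The learner is Hedge, and the difficulty is to draw a network from an exponentially large class. The original proof generates the preferred values of each row as a random subset. It generates the dependency tree by deleting and contracting edges, with probabilities supplied by Laplacian determinants.

We remove the first step and replace the second. Discarding preferred values never increases the loss, so the learner can keep just one in each row. To generate the tree, we spread the weight of one edge $i\to k$ over the successors of $k$, draw a tree recursively, and correct at most two of its edges. This is exact because three numbers with sum one satisfy $\alpha^2+\alpha\beta+\gamma\alpha=\alpha$. The only results that we use without proof are Hoeffding's lemma and the power mean inequality.

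Sections 2 and 3 fix the notation, and Sect. 4 recalls how to predict with a network. Section 5 proves the theorem and then examines its premise. Earlier work is discussed in Sect. 6, and Sect. 7 concludes.

## 2 Preliminaries

Let $[a]=\{1,\dots,a\}$. A *tree* is a map $f:[a]\to\{0,\dots,a\}$ whose iterates lead every node to the *root* $0$. Its edges are the pairs $i\to f(i)$. A *weighting* is an array of reals $w_{ij}\ge0$, for $i\in[a]$ and $0\le j\le a$, with $w_{ii}=0$ and $w_{i0}>0$. The weight of a tree is $w(f)=\prod_i w_{i,f(i)}$.

*Hoeffding's lemma* (see Cesa-Bianchi and Lugosi 2006, Lemma 2.2) says that, for a random variable $V\in[0,\lambda]$ and $\eta>0$,

$$
\mathbb E V\le-\frac1\eta\ln\mathbb E e^{-\eta V}+\frac{\eta\lambda^2}{8}.
$$

By the *power mean inequality*, the first term on the right is nonincreasing in $\eta$.

As in the original analysis, operations on real numbers and uniform draws from $[0,1]$ have unit cost.

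## 3 RCP-nets

The definitions in this section are those of Koriche (2012), in lighter notation.

### 3.1 Language

A *schema* lists classes of objects, references between classes, and attributes of classes. Each attribute has at most $d$ values. A *term* starts at a class, follows a possibly empty chain of references in either direction, and aggregates the values of an attribute over the objects reached. That attribute is the *suffix* of the term. Aggregators are computable in polynomial time, and hence so are terms.

Fix a set of *controllable* attributes, numbered $1,\dots,a$, a set of $t\ge1$ terms, and a constant $p\ge1$. An *RCP-net* gives each $i\in[a]$ a *parent set* $P_i$ of at most $p$ of these terms, all starting at the class of $i$. It also gives $i$ a table with one *row* for each vector $\boldsymbol u$ of parent values. The empty parent set has a single row.

In a *bipartite-ordered* net, each row specifies a nonempty set of *top* values of $i$, which are preferred to the remaining values. The net is *star-ordered* if each row has exactly one top value. We identify a net with its set of *components* $(i,P_i,\boldsymbol u,v)$, where $v$ is a top value in row $\boldsymbol u$.

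For $j\in[a]\setminus\{i\}$, let $\mathcal P_{ij}$ be the family of permitted parent sets of $i$ whose only controllable suffix is $j$. Let $\mathcal P_{i0}$ consist of those with no controllable suffix, including the empty set, and put $\mathcal P_{ii}=\varnothing$. A net is *tree-structured* if there is a tree $f$, necessarily unique, with $P_i\in\mathcal P_{i,f(i)}$ for all $i$.

We write $\mathcal N_{\rm tree}$ for the class of tree-structured, bipartite-ordered nets, and $\mathcal N_{\rm star}$ for its star-ordered members. An attribute has at most $t^p+1$ parent sets, each with at most $d^{d^p}$ star-ordered tables. Therefore

$$
\ln|\mathcal N_{\rm star}|\le H:=a\bigl(\ln(t^p+1)+d^p\ln d\bigr).\tag{2}
$$

### 3.2 Semantics

A *skeleton* is a finite collection of objects together with their references. An *outcome* assigns a value to every attribute of every object. A *ground attribute* $o.i$ consists of a controllable attribute $i$ and an object $o$ of its class. In each outcome, the values of the terms of $P_i$ at $o$ select a row for $o.i$.

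An *improving flip* changes one ground attribute from a non-top to a top value of its row and leaves everything else fixed. An outcome $I$ *dominates* $J$ if a nonempty sequence of improving flips leads from $J$ to $I$.

## 4 Preference reasoning

In an *optimization task*, some ground attributes are unknown, and we seek a completion that no other completion dominates. In a *ranking task*, we order $m$ outcomes over one skeleton so that each precedes those it dominates. For completeness, we include the standard arguments, which follow Boutilier et al. (2004).

**Lemma 1** *Both tasks can be solved in polynomial time for every net in $\mathcal N_{\rm tree}$.*

*Proof* List the ground attributes by increasing depth in the tree. The row of each depends only on earlier ones and on uncontrollable values.

To rank, give each outcome the binary word recording which ground attributes have top values. An improving flip raises one bit and preserves all earlier bits. Sorting the words in decreasing lexicographic order thus solves the task.

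To optimize, go through the list and give each unknown ground attribute a top value. In any improving sequence from this completion, the earliest listed attribute that is flipped has a constant row. It therefore starts at a non-top value and ends at a top one. Its initial value must have been prescribed by the instance, so the sequence does not end at a completion. □

## 5 Preference learning

In round $s$, the learner chooses $N_s\in\mathcal N_{\rm tree}$, receives an instance $x_s$, and solves it using $N_s$. It then sees the response $y_s$. The example $(x_s,y_s)$ gives each component $C$ a loss $\ell_s(C)\ge0$, and the loss of a net is $\ell_s(N)=\sum_{C\in N}\ell_s(C)$. Put $L_s=\ell_1+\dots+\ell_s$ and $L_0=0$. The *regret* on an arbitrary sequence of $T$ examples is

$$
\mathbb E\sum_{s=1}^T\ell_s(N_s)-\min_{N\in\mathcal N_{\rm tree}}L_T(N).
$$

The class is *efficiently online learnable* if regret sublinear in $T$ can be guaranteed with polynomial time per round.

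Let $\lambda>0$ be a bound on $\ell_s(N)$ for all $s$ and all $N\in\mathcal N_{\rm star}$. Our learner is Hedge (Freund and Schapire 1997) restricted to $\mathcal N_{\rm star}$:

$$
\mathbb P(N_s=N)\ \propto\ e^{-\eta_sL_{s-1}(N)}=\prod_{C\in N}e^{-\eta_sL_{s-1}(C)},
\qquad \eta_s=\frac2\lambda\sqrt{\frac Hs}.\tag{3}
$$

Apart from its first step, the next proof is the usual analysis with a decreasing learning rate (Chernov and Zhdanov 2010).

**Lemma 2** *The regret of rule (3) against the whole class $\mathcal N_{\rm tree}$ is at most $\lambda\sqrt{HT}$.*

*Proof* Keeping only one top value per row removes components, so it cannot increase the loss. Hence the minimum $L^*$ of $L_T$ over $\mathcal N_{\rm tree}$ is attained in $\mathcal N_{\rm star}$. Define

$$
\Phi_s(\eta)=-\frac1\eta\ln\Bigl(\frac1{|\mathcal N_{\rm star}|}\sum_{N\in\mathcal N_{\rm star}}e^{-\eta L_s(N)}\Bigr).
$$

Then $\Phi_0=0$, and $\Phi_T(\eta)\le L^*+H/\eta$ by (2). Hoeffding's lemma gives

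$$
\mathbb E\,\ell_s(N_s)\le\Phi_s(\eta_s)-\Phi_{s-1}(\eta_s)+\eta_s\lambda^2/8.
$$

For $s\ge2$, the power mean inequality gives $\Phi_{s-1}(\eta_s)\ge\Phi_{s-1}(\eta_{s-1})$. Summing over $s$ and using $\sum_{s\le T}s^{-1/2}\le2\sqrt T$, we bound the regret by

$$
\frac H{\eta_T}+\frac{\lambda^2}8\sum_{s=1}^T\eta_s\le\lambda\sqrt{HT}.\qquad\square
$$

It remains to draw efficiently from (3). We generate the tree first and then fill in the tables.

### 5.1 Generating random trees

The procedure is shown in Fig. 1.

> **Input:** a weighting $w$
>
> 1. If $w_{ik}=0$ for all $i,k\in[a]$, return the tree $f\equiv0$. Otherwise take the lexicographically least $(k,i)\in[a]^2$ with $w_{ik}>0$.
> 2. Put $\sigma=\sum_jw_{kj}$ and $q_j=w_{kj}/\sigma$. Let $w'$ agree with $w$, except that
> $$w'_{ik}=0,\qquad w'_{ij}=w_{ij}+w_{ik}q_j\quad(j\ne i,k).$$
> 3. Draw a tree $f$ by calling Bypass on $w'$.
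> 4. With probability $w_{i,f(i)}/w'_{i,f(i)}$, return $f$.
> 5. Otherwise set $f(i)=k$, redraw $f(k)$ from $q$ conditioned on the result being a tree, and return the result.

**Fig. 1** The Bypass algorithm

Step 5 is well defined, since $q_0>0$ and the choice $f(k)=0$ always yields a tree.

**Lemma 3** *Bypass runs in $\mathcal O(a^3)$ time and returns each tree $g$ with probability proportional to $w(g)$.*

*Proof* By the choice of $k$, the vector $q$ vanishes on $1,\dots,k$. Step 2 thus removes $i\to k$ without creating any edge into these nodes. The pairs $(k,i)$ increase from call to call, so there are at most $a^2$ calls and one scan finds all the pairs. Each call changes and later restores one row of the array, and makes at most one tree traversal. This takes $\mathcal O(a)$ time per call.

If the algorithm stops at step 1, it returns the only tree of positive weight. Otherwise, by induction, step 3 draws $f$ with probability $w'(f)/Z$ for some constant $Z$. We show that $g$ is returned with probability $w(g)/Z$.

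If $g(i)\ne k$, then $g$ must be drawn at step 3 and kept at step 4. This replaces the factor $w'_{i,g(i)}$ in $w'(g)/Z$ by $w_{i,g(i)}$, as required.

Suppose that $g(i)=k$. Then $g$ can only be returned at step 5, from a tree $f$ that agrees with $g$ outside $\{i,k\}$. Delete from $g$ the edges leaving $i$ and $k$, and let $c$ be the product of the remaining edge weights. The nodes split into three subtrees $R_0,R_i,R_k$, rooted at $0,i,k$. Let $\alpha,\beta,\gamma$ be their masses under $q$, so that $\alpha+\beta+\gamma=1$.

A map $f$ that agrees with $g$ outside $\{i,k\}$ is a tree exactly when $(f(i),f(k))$ lies in

$$
R_0\times R_0,\qquad R_0\times R_i,\qquad\text{or}\qquad R_k\times R_0.
$$

Such a tree is drawn and passed to step 5 with probability $c\,(w_{ik}q_{f(i)})(\sigma q_{f(k)})/Z$. These probabilities sum to

$$
\frac{c\,w_{ik}\sigma}{Z}\,(\alpha^2+\alpha\beta+\gamma\alpha)=\frac{c\,w_{ik}\sigma}{Z}\,\alpha.
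$$

Once $f(i)=k$, the result is a tree exactly when $f(k)\in R_0$. Step 5 therefore picks $g(k)$ with probability $q_{g(k)}/\alpha$. Multiplying gives $c\,w_{ik}\sigma q_{g(k)}/Z=w(g)/Z$. □

*Example 1* Let $a=2$, give all four edges weight one, and write a tree as $(f(1),f(2))$. Bypassing $2\to1$ gives $w'_{20}=3/2$. The recursive call returns $(0,0)$ or $(2,0)$ with equal probability. Either is kept with probability $2/3$ and is otherwise changed into $(0,1)$. Each of the three trees thus has probability $1/3$.

### 5.2 Parameter and structure learning

**Lemma 4** *Given positive component weights $\omega(C)$, a net $N\in\mathcal N_{\rm star}$ can be drawn with probability proportional to $\prod_{C\in N}\omega(C)$ in $\mathcal O(a^3+at^pd^{p+1})$ time.*

*Proof* Compute

$$
W(i,P)=\prod_{\boldsymbol u}\sum_v\omega(i,P,\boldsymbol u,v),\qquad w_{ij}=\sum_{P\in\mathcal P_{ij}}W(i,P).
$$

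The empty parent set ensures that $w_{i0}>0$, so Lemma 3 draws a tree $f$ from $w$. For each $i$ independently, draw $P_i\in\mathcal P_{i,f(i)}$ in proportion to $W(i,P_i)$. For each row independently, draw its top value $v$ in proportion to $\omega(i,P_i,\boldsymbol u,v)$. The probability of obtaining $N$ is proportional to

$$
\prod_iw_{i,f(i)}\cdot\prod_i\frac{W(i,P_i)}{w_{i,f(i)}}\cdot\frac{\prod_{C\in N}\omega(C)}{\prod_iW(i,P_i)}=\prod_{C\in N}\omega(C).
$$

Besides the $\mathcal O(a^3)$ time for the tree, each of the $\mathcal O(at^pd^{p+1})$ components is handled a constant number of times. □

### 5.3 Applications

We now specialize to the two losses of Koriche (2012). Let $C=(i,P,\boldsymbol u,v)$.

For optimization, $y$ is a completion of the partial outcome $x$. The loss $\ell_{\rm opt}(C)$ is $1$ if there is an object $o$ such that $o.i$ is unknown in $x$ and, in $y$, has parent values $\boldsymbol u$ and a value other than $v$. Otherwise the loss is $0$.

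For ranking, $y$ orders the $m\ge2$ outcomes in $x$. The loss $\ell_{\rm rank}(C)$ counts the pairs of outcomes for which some $o.i$ has parent values $\boldsymbol u$ in both, and has value $v$ in the lower-ranked outcome only.

**Theorem 1** *The class $\mathcal N_{\rm tree}$ is efficiently online learnable from optimization tasks and from ranking tasks. If $\lambda$ bounds the loss of star-ordered nets on each example, then for every $T$ the regret is at most*

$$
\lambda\sqrt{a\bigl(\ln(t^p+1)+d^p\ln d\bigr)T}.
$$

*In particular, it is at most $B$ for optimization with $\lambda=a$, and at most $\binom m2B$ for ranking with $\lambda=a\binom m2$.*

*Proof* Both component losses are nonnegative and computable in polynomial time. A star-ordered net has at most $ad^p$ components, so $\lambda=ad^p$, or $ad^p\binom m2$ for ranking, is always valid. The learner stores the cumulative component losses, draws from (3) by Lemma 4, and predicts by Lemma 1. Lemma 2 bounds its regret. The last assertion follows from $t^p+1\le(a+1)t^p$ and $\ln d\le d\ln2$. □

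This completes the proof. The original learner, which draws from all of $\mathcal N_{\rm tree}$, can also be implemented in the time stated in Lemma 4. In a row with weights $\omega_1,\omega_2,\dots$, the top sets with least element $v$ have total weight $\omega_v\prod_{v'>v}(1+\omega_{v'})$. Use these totals in Lemma 4 to draw the least element, then include each $v'>v$ independently with probability $\omega_{v'}/(1+\omega_{v'})$.

### 5.4 The range of the loss

Koriche (2012) takes $\lambda=a$ and $\lambda=a\binom m2$ to bound the losses of all nets. Theorem 1 needs these bounds only for star-ordered nets, where they hold automatically if each class has one object. With several objects, several rows of one table can be charged at once, and the premise can fail. The following observation, which is not part of the proof above, shows that the premise cannot be dropped from the statement.

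**Proposition 1** *If the examples are unrestricted, no learner guarantees regret at most $B$ for all optimization tasks, or at most $\binom m2B$ for all ranking tasks.*

*Proof* Let $a=p=1$, $d=19$ and $T=3000$. Take one class, with a controllable attribute $A\in\{1,2\}$ and an uncontrollable attribute $U_b\in[19]$ for each $b\in\{0,1\}^T$. The terms are the $t=2^T$ attributes $U_b$. Then $B=\sqrt{(T+362)T\ln2}<2645$.

Draw $z\in\{0,1\}^T$ uniformly. In round $s$, independently choose one of the following responses, and hide all values of $A$ to form the instance.

- With probability $9/10$, there are two objects $o_1,o_2$, and every attribute of $o_v$ equals $v$.
- With probability $1/10$, there is an object for each $(u,v)\in[19]\times\{1,2\}$. It has $A=v$, and it has $U_b=1$ if $b_s=z_s$ and $U_b=u$ otherwise.

A net with no parent loses at least $1$ in every round. A net with parent $U_b$ has expected loss at least $\frac1{10}\cdot\frac{1+19}2=1$. Since $N_s$ is independent of the example in round $s$, every learner has expected total loss at least $T$.

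In hindsight, take a star-ordered net with parent $U_z$ whose top value in row $v$ is $v$, for $v=1,2$. It loses $0$ on examples of the first kind and $1$ on those of the second. The expected regret is therefore at least $0.9T=2700>B$, so some fixed sequence has regret above $B$.

For ranking, let $m=2$ and rank each response above its copy with the two values of $A$ exchanged. Every component has the same loss as before. □

## 6 Related work

### 6.1 Learning structured models

The model, the losses, the theorem, and the reduction from networks to weighted trees in Lemma 4 are due to Koriche (2012). We know of no later proof of the theorem. Hedge over sets of components is discussed by Koolen et al. (2010). Bhattacharyya et al. (2024) connect distribution learning with the sampling of graph structures, and also generate directed trees by deletion and contraction.

Another route to sublinear regret is to combine the perturbed leader method (Kalai and Vempala 2005) with an algorithm for minimum-weight directed trees. That route requires the correctness of the tree algorithm, and its standard analysis does not yield (1).

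### 6.2 Generating spanning trees

The samplers of Kulkarni (1990) and Colbourn et al. (1996) rest on the Matrix-Tree Theorem. The latter already achieves cubic time, so the gain in Lemma 3 lies in its proof. Cycle popping (Propp and Wilson 1998) avoids determinants, but its running time depends on the weights. With $w_{12}=w_{21}=1$ and $w_{10}=w_{20}=\varepsilon$, it takes on the order of $1/\varepsilon$ steps, and rule (3) can produce weight ratios exponential in $\sqrt s$.

Elimination itself is classical. Step 2 of Bypass amounts to an elementary row operation on the Laplacian. Applied to every edge entering a node, it gives the directed star-mesh transformation, which Fomin et al. (2016) use to compute total tree weights. It also corresponds to state reduction for Markov chains, whose connection with trees is studied by Sonin (1999) and Benek Gursoy et al. (2015). Ghosh and Meyer (2026) give an edge move that preserves total tree weight when the endpoints are not strongly connected before or after the move.

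The closest algorithmic idea is that of Durfee et al. (2017, Sect. 7), who draw a tree in a Schur complement of an undirected graph and lift it back. A related coupling for undirected graphs, based on Prüfer words, appears in arXiv:2612.24247 (2026, Lemma A.4). To our knowledge, the version for a single directed edge is new. Treating one edge at a time leaves only three subtrees to consider, so no formula for counting trees is needed.

## 7 Conclusions

The online learnability of tree-structured RCP-nets follows from the standard analysis of Hedge, a restriction to star orderings, and a local operation on trees. Two questions remain.

**Losses** The reduction to stars shows that neither loss rewards a second top value, although the ranking experiments of Koriche (2012) favor bipartite orderings. It would be useful to find a linear loss that reflects this advantage.

**Many objects** For unrestricted examples, Theorem 1 applies with $\lambda$ enlarged by a factor $d^p$. Proposition 1 shows that (1) must be weakened in this setting, but does not determine the best dependence on $d$.
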